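# Ranking Large Language Models at All Prompts Simultaneously: Exact Coverage and Optimal Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prompt-dependent leaderboard is fitted once and then consulted at many prompts. Avelar Menendez, Liu and Dai (2026) constructed rank confidence sets in a contextual Bradley–Terry–Luce model. Their sets are asymptotically valid at one prespecified prompt, for a fixed number $M$ of models and a fixed prompt dimension $d$. We construct pairwise orderings and rank confidence sets that are valid at all prompts simultaneously. Both $M$ and $d$ may grow, the model may be misspecified, and the design enters only through its leverage. In balanced designs, $Md$ comparisons suffice up to logarithmic factors. Our critical value estimates a quantile $c^*$ of a Gaussian supremum over the prompts at which two models tie. Under a weak separation condition, all reported orderings are true with probability tending to exactly $1-\alpha$, and every utility gap above $(2+o(1))c^*$ standard errors is then resolved. We prove that no procedure can improve the constant $2$, even locally around a given instance and in growing dimension. For fixed $M$ and $d$ and generic coefficients, the rank confidence sets themselves are exact and optimal.

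## 1. Introduction

A ranking built from pairwise comparisons is useful for decisions only if one knows which parts of it the data support. For large language models (LLMs), the ranking also depends on the prompt. Avelar Menendez et al. (2026) address both issues with a contextual Bradley–Terry–Luce (BTL) model. They prove that the maximum likelihood estimator (MLE) is asymptotically normal, and deduce that their rank confidence sets have limiting coverage at least $1-\alpha$ at a fixed prompt.

A router, however, consults the same leaderboard for every incoming query, and an analyst may search it for prompts at which a model wins. A guarantee at a fixed prompt protects neither use. Leaderboards also contain many models, and prompts may have many features.

We ask what can be certified at all prompts at once, and at what price. The answer depends on the *tie sets*. Two affine utility functions typically cross along a hyperplane of prompts. When the two models are distinguishable, errors in their ordering occur only near that hyperplane. Calibrating on these hyperplanes removes the conservativeness of a simultaneous band, and we show that it cannot be improved.

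There are three contributions.

- **Validity at all prompts.** We obtain confidence bands for utility differences and rank confidence sets that hold over all of $\mathbb R^d$. The number of parameters may be nearly linear in the sample size, and the BTL model need not be correct (Theorems 1 and 2(a)).
- **Exact coverage.** If any two models are either identical or weakly separated, the probability of no false ordering converges to $1-\alpha$ (Theorem 2(b)). In fixed dimension, the same holds generically for the coverage of the ranks (Theorem 4).
- **Optimal resolution.** We determine, with its sharp constant, the smallest standardized gap that can be resolved at all prompts (Theorems 2(b), 3 and 4).

Section 2 defines the targets, Section 3 gives the procedure, and Section 4 states the results. Section 5 discusses earlier work and Section 6 concludes. Proofs are in the Appendix.

## 2. Problem Formulation

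### 2.1 Contextual Pairwise Preference Model

There are $M\ge2$ models, and a prompt is described by $x\in\mathbb R^d$ with $d\ge1$. Put $p=d+1$ and $\bar x=(1,x)\in\mathbb R^p$. A parameter $\beta=(\beta_1,\dots,\beta_M)$, with $\beta_i\in\mathbb R^p$, lies in
$$\Theta=\Big\{\beta:\sum_i\beta_i=0\Big\},\qquad D=\dim\Theta=(M-1)p .$$
For a pair $a=(i,j)$, let $U_a\beta=\beta_j-\beta_i$. The map $U_a:\Theta\to\mathbb R^p$ is onto. Matrices acting on parameters are regarded as operators on $\Theta$.

Comparison $l\in[L]$ consists of a pair $a_l=(i,j)$, a prompt $x_l$ and an outcome $y_l\in\{0,1\}$, which equals $1$ if $j$ is preferred. With $z_l=U_{a_l}^\top\bar x_l$ and $\sigma(t)=1/(1+e^{-t})$, the contextual BTL model is
$$\mathbb P(y_l=1\mid z_l)=\sigma(z_l^\top\beta^*).\tag{1}$$
Assumption 1 below weakens (1) to a moment condition. The utilities and ranks are
$$\theta_j(x)=\bar x^\top\beta_j^*,\qquad r_j(x)=1+\#\{i:\theta_i(x)>\theta_j(x)\}.$$

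Write $\eta_l=z_l^\top\beta^*$ and $e_l=y_l-\sigma(\eta_l)$, and define
$$G=\sum_l\mathbb E[z_lz_l^\top],\qquad H=\sum_l\mathbb E[\sigma'(\eta_l)z_lz_l^\top],\qquad J=\sum_l\mathbb E[e_l^2z_lz_l^\top].$$
The sandwich covariance and the standard error of a utility difference are
$$\Sigma=H^{-1}JH^{-1},\qquad V_a=U_a\Sigma U_a^\top,\qquad \mathrm{se}_a(x)=(\bar x^\top V_a\bar x)^{1/2}.$$
Under (1), $\Sigma$ is the inverse Fisher information.

### 2.2 Ranking Inference Targets

Fix $\alpha\in(0,1)$ and a nonempty set $\mathcal S$ of pairs. All pairs are used for simultaneous inference, and the pairs containing $j$ for marginal inference on model $j$. A procedure reports *claims* of the form "$j$ beats $i$ at $x$", where $i$ and $j$ form a pair in $\mathcal S$ in either order. The claim is true if $\theta_j(x)>\theta_i(x)$.

As in Mogstad et al. (2024), the claims give rank sets
$$\mathcal R_j(x)=\{1+N_j^-(x),\dots,M-N_j^+(x)\}.\tag{2}$$
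Here $N_j^-(x)$ counts the models claimed to beat $j$ at $x$, and $N_j^+(x)$ those claimed to lose to it. If all claims are true, then $r_j(x)\in\mathcal R_j(x)$ for every $j$ and $x$.

A procedure that claims nothing is valid, so we also measure informativeness.

**Definition 1.** A collection of claims is *correct with resolution $\rho$* if

1. all its claims are true, and
2. for every pair $a\in\mathcal S$, in either order, it contains "$j$ beats $i$ at $x$" whenever $\theta_j(x)-\theta_i(x)>\rho\,\mathrm{se}_a(x)$.

Let $\mathcal R_j^\rho(x)$ be the set (2) formed from exactly the claims required in item 2. A family of rank sets is *correct with resolution $\rho$* if $r_j(x)\in\mathcal R_j(x)\subseteq\mathcal R_j^\rho(x)$ for all $j$ and all $x\in\mathbb R^d$.

### 2.3 Illustrative Example: Two Models

Take two distinct models, fix $d$, and claim an ordering whenever the estimated gap exceeds $t$ standard errors. After standardization, the estimated coefficient difference is approximately $\mu+g$, where $g\sim N(0,I_{d+1})$ and $|\mu|\to\infty$.

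A false claim corresponds to a unit vector $u$ with $u^\top\mu\le0$ and $u^\top(\mu+g)>t$. In the limit, such a vector exists exactly when the component of $g$ orthogonal to $\mu$ is longer than $t$. All claims are therefore true with limiting probability $\mathbb P(\chi_d\le t)$.

For $d=10$, the pointwise value $t=1.96$ gives probability about $0.046$. For $d=1$, as when the only feature is prompt length, it gives exactly $0.95$, whereas a simultaneous band would use $t=2.45$. We extend this calculation to many correlated pairs and to growing dimension.

## 3. Methodology

Set
$$k=\lceil\log L\rceil,\qquad m=k^6,\qquad \kappa=k^4\sqrt p .$$

### 3.1 Estimation with Pairwise Comparisons

The bias of the MLE can dominate its standard error once $D^2$ exceeds $L$ (Portnoy, 1988; Lin et al., 2024). We remove it with random complex weights. This step is only a tool for reaching large $D$. In fixed dimension the MLE can be used instead (Remark 1).

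Let $\varphi$ have the Fejér density $(2\pi)^{-1}\sum_{|j|\le k}(1-|j|/k)e^{\mathrm ij\varphi}$ on $[-\pi,\pi]$, and put $w=k(1-e^{\mathrm i\varphi})$. Since $\mathbb Ee^{\mathrm ij\varphi}=1-j/k$ is affine in $j$ for $0\le j\le k$, the binomial formula gives
$$\mathbb Ew=1,\qquad \mathbb Ew^r=0\quad(2\le r\le k).\tag{3}$$
Also $|w|\le2k$ and $\operatorname{Re}w\ge0$.

Assign the comparisons independently and uniformly to batches $I_0,\dots,I_m$. In batch $I_r$, draw independent weights $w_l$ and solve
$$\sum_{l\in I_r}w_lz_l\{y_l-\sigma(z_l^\top\beta)\}=0\tag{4}$$
over the convex set
$$\mathcal D=\{\beta\in\Theta+\mathrm i\Theta:\ |\operatorname{Re}z_l^\top\beta|\le\log k,\ \ |\operatorname{Im}z_l^\top\beta|\le k^{-3}\ \text{ for }l\in I_r\}.$$
Record the real part of the root if there is exactly one, and zero otherwise. Let $b_r$ be the average of $L$ such records, obtained with independent weights.

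The estimator is $\tilde\beta=m^{-1}\sum_{r=1}^mb_r$. Batch $I_0$ is reserved for its covariance:
$$\hat H=\sum_{l\in I_0}\sigma'(z_l^\top b_0)z_lz_l^\top,\qquad \hat J=\sum_{l\in I_0}\{y_l-\sigma(z_l^\top b_0)\}^2z_lz_l^\top,\qquad \hat\Sigma=\frac1m\hat H^{-1}\hat J\hat H^{-1}.$$
Define $\hat V_a$ and $\widehat{\mathrm{se}}_a(x)$ from $\hat\Sigma$. If $\hat H$ is singular, report the whole line as each interval and make no claims.

### 3.2 Critical Values on the Tie Sets

For a positive definite $p\times p$ matrix $W$ and $n\in\mathbb R^p$, define the seminorm
$$\|y\|_{W,n}=\sup\{v^\top y:\ v^\top n=0,\ v^\top Wv\le1\}.$$
It is the length of the component of $W^{-1/2}y$ orthogonal to $W^{-1/2}n$. Thus
$$\|y\|_{W,n}^2=y^\top W^{-1}y-\frac{(n^\top W^{-1}y)^2}{n^\top W^{-1}n},\tag{5}$$
with the last term omitted when $n=0$.

For a positive definite $\Omega$ and vectors $n=(n_a)_{a\in\mathcal S}$, let $c(\Omega,n)$ be the $(1-\alpha)$ quantile of
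$$T(\Omega,n)=\max_{a\in\mathcal S}\|U_aZ\|_{U_a\Omega U_a^\top,\,n_a},\qquad Z\sim N(0,\Omega).$$
By (5), it can be simulated without optimizing over prompts. The oracle statistic and critical value are
$$T^*=T\big(\Sigma,(U_a\beta^*)_a\big),\qquad c^*=c\big(\Sigma,(U_a\beta^*)_a\big).$$
So $T^*$ is the largest standardized error over the directions in which two models tie. We estimate $c^*$ by
$$\hat c=c(\hat\Sigma,\hat n),\qquad \hat n_a=U_a\tilde\beta\cdot\mathbf 1\{|\hat V_a^{-1/2}U_a\tilde\beta|\ge\kappa\}.$$
When a tie set cannot be located, $\hat n_a=0$ and that pair is protected in every direction.

### 3.3 Confidence Sets for Ranks

For large $p$, a squared standardized error has size about $p$ and fluctuations of order $\sqrt p$. A consistent covariance estimate is then not accurate enough for exact calibration. We correct the threshold using the dispersion between batches:
$$\hat p_a=\frac1{m(m-1)}\sum_{r=1}^m|\hat V_a^{-1/2}U_a(b_r-\tilde\beta)|^2,\qquad \hat t_a=(\hat c^{\,2}+\hat p_a-p)_+^{1/2}.$$

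For $a=(i,j)\in\mathcal S$, claim that $j$ beats $i$ at $x$ if
$$\bar x^\top U_a\tilde\beta>\hat t_a\,\widehat{\mathrm{se}}_a(x).$$
Claim the reverse if $\bar x^\top U_a\tilde\beta<-\hat t_a\,\widehat{\mathrm{se}}_a(x)$. The rank sets are given by (2).

For a confidence band on the utility differences themselves, use the threshold $\hat t_a^{\,0}$ obtained by replacing $\hat c$ with $c(\hat\Sigma,0)$.

## 4. Theoretical Guarantees

The quantities $M$, $d$, $\mathcal S$, $\beta^*$ and the design may all vary with $L$. Statements hold for $L$ sufficiently large. Except in Theorem 4, constants $C$ and those in $O(\cdot)$ depend only on $\alpha$ and on $B$ below.

**Assumption 1 (Common target).** The pairs $(z_l,y_l)$ are independent, and $\mathbb E[z_le_l]=0$ for every $l$.

**Assumption 2 (Boundedness).** $|z_l^\top\beta^*|\le B$ almost surely, for every $l$.

**Assumption 3 (Leverage).** $G$ is invertible on $\Theta$, and
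$$\Lambda:=\max_l\operatorname{ess\,sup}z_l^\top G^{-1}z_l\le(\log L)^{-40}.$$

Assumption 1 holds under (1) for fixed or independent random designs. It also holds for i.i.d. comparisons with arbitrary preference probabilities, when $\beta^*$ minimizes the expected logistic loss. The ranks are then those of the best contextual BTL approximation. Assumption 2 concerns only the comparisons that can occur.

For Assumption 3, suppose that prompts are i.i.d. with $\bar x^\top(\mathbb E\bar x\bar x^\top)^{-1}\bar x\le C_0p$, and that pairs are drawn i.i.d., independently of the prompts, from the edges of a connected graph. Then $\Lambda\le C_0pR/L$, where $R$ is the largest effective resistance of an edge, with the sampling probabilities as conductances. Uniform sampling from the complete graph, a cycle or any tree gives $R=M-1$. It then suffices that
$$L\ge C_0M(d+1)(\log L)^{40}.$$
Identification alone requires $L\ge(M-1)(d+1)$. The setting of Avelar Menendez et al. (2026) satisfies all three assumptions, with $\Lambda=O(1/L)$.

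### 4.1 Confidence Bands for Utility Differences

**Theorem 1.** *Under Assumptions 1–3,*
$$\mathbb P\Big(|\bar x^\top U_a(\tilde\beta-\beta^*)|\le\hat t_a^{\,0}\,\widehat{\mathrm{se}}_a(x)\ \text{ for all }a\in\mathcal S,\ x\in\mathbb R^d\Big)=1-\alpha+O(k^{-1/2}).$$
*With probability at least $1-1/L$, the half-widths equal $(1+O(1/k))\,c(\Sigma,0)\,\mathrm{se}_a(x)$, uniformly in $a$ and $x$.*

To first order, this is the band one would use if the estimator were exactly Gaussian with known covariance $\Sigma$. With two models and the designs above, $d$ may be of order $L/(\log L)^{40}$. The classical chi-square approximation for likelihood ratios requires $d=o(L^{2/3})$ (Portnoy, 1988).

### 4.2 Statistical Inference for Ranks

Define the separation of $a=(i,j)$ by
$$\mathrm{sep}_a=|V_a^{-1/2}U_a\beta^*|=\sup_x\frac{|\theta_j(x)-\theta_i(x)|}{\mathrm{se}_a(x)}.$$

**Theorem 2.** *Suppose Assumptions 1–3 hold.*

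*(a) All claims are true with probability at least $1-\alpha-Ck^{-1/2}$. In particular,*
$$\mathbb P\big(r_j(x)\in\mathcal R_j(x)\ \text{ for all }j\in[M],\ x\in\mathbb R^d\big)\ge1-\alpha-Ck^{-1/2}.$$

*(b) Suppose also that every $a\in\mathcal S$ has $\mathrm{sep}_a=0$ or $\mathrm{sep}_a\ge2\kappa$. Then*
$$\mathbb P(\text{all claims are true})=1-\alpha+O(k^{-1/2}),$$
$$\mathbb P\big(\text{the claims are correct with resolution }(2+C/k)c^*\big)=1-\alpha+O(k^{-1/2}).$$

Part (a) needs no separation, and it covers prompts chosen after seeing the data. The condition in (b) asks only that two different models differ detectably at *some* prompt. In the fixed-dimensional setting it holds at every $\beta^*$ for large $L$, because a nonzero $\mathrm{sep}_a$ has order $\sqrt L$.

The value $c^*$ lies between the $(1-\alpha)$ quantile of $\chi_d$ and $\sqrt{d+1}+\sqrt{2\log(|\mathcal S|/\alpha)}$. If $d=1$ and the models are distinct, $T^*$ is a maximum of $|\mathcal S|$ absolute standard normals. Covering all prompts then costs no more than a Bonferroni correction at one prompt.

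**Remark 1.** If $\Lambda D^2\le(\log L)^{-40}$, as in the fixed-dimensional setting, no batches or weights are needed. All results then also hold with $\tilde\beta$ the MLE, $\hat\Sigma$ its full-sample sandwich covariance, and $\hat p_a=p$.

### 4.3 Optimality of the Resolution

Now assume (1), with nonrandom prompts and possibly random pairs. Let $\mathcal Z$ be the finite set of possible design vectors, and define the neighborhood
$$\mathcal N=\Big\{\beta\in\Theta:\ \max_{z\in\mathcal Z}|z^\top(\beta-\beta^*)|\le k^{-3},\ \ \max_{a\in\mathcal S}|V_a^{-1/2}U_a(\beta-\beta^*)|\le k\sqrt p\Big\}.$$
Under $\mathbb P_\beta$, correctness refers to the utilities and standard errors of $\beta$. The value $c^*$ refers to the center $\beta^*$. Write $\Phi$ for the standard normal distribution function.

**Theorem 3.** *In this setting, suppose Assumptions 1–3 hold and $\mathrm{sep}_a\ge3\kappa$ for all $a\in\mathcal S$. Fix $\epsilon\in(0,1)$. Every procedure, even a randomized one that knows $\beta^*$, satisfies*
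$$\inf_{\beta\in\mathcal N}\mathbb P_\beta\big(\text{correct with resolution }(2-\epsilon)c^*\big)\le\Phi\Big(\Phi^{-1}(1-\alpha)-\frac{\epsilon c^*}4\Big)+o(1).\tag{6}$$
*The procedure of Section 3 is correct with resolution $(2+C/k)c^*$ with probability $1-\alpha+o(1)$, uniformly on $\mathcal N$.*

The right side of (6) stays below $1-\alpha$ by a fixed amount, and it tends to zero if $d\to\infty$. Hence $2c^*$ is the locally optimal resolution, for each such instance and design.

Rank sets carry less information than pairwise claims, because an unresolved third model can hide a false claim. In fixed dimension, this generically makes no asymptotic difference.

**Theorem 4.** *Fix $M$, $d$ and $\beta^*$, and let $\mathcal S$ contain all pairs. Suppose the comparisons are independent and follow (1), the prompts are nonrandom and bounded, and $G/L$ has eigenvalues bounded away from zero. Suppose $\beta_1^*,\dots,\beta_M^*$ are distinct and no three are collinear. Then:*

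*(a) $\mathbb P\big(r_j(x)\in\mathcal R_j(x)\text{ for all }j\text{ and }x\big)\to1-\alpha$.*

*(b) The sets $\mathcal R_j(x)$ are correct with resolution $(2+C/k)c^*$ with probability at least $1-\alpha-o(1)$, uniformly on $\mathcal N$. Every procedure that reports rank sets satisfies (6).*

## 5. Related Work

**Ranking LLMs from human preferences.** The model and the fixed-prompt problem are those of Avelar Menendez et al. (2026). The closest work on uniformity in the prompt is Wang et al. (2024), who give confidence bands and confidence diagrams for nonparametric contextual utilities, at nonparametric rates. Li et al. (2026) give simultaneous rank intervals over finitely many tasks, under low rank and near-uniform sampling. Han et al. (2026) study the MLE without prompts on general graphs, under spectral-gap conditions. Sargent et al. (2026) and Khosravi and Huo (2026) treat adaptive collection and sequential monitoring of global leaderboards. To our knowledge, none of these works gives exact coverage for orderings over all prompts, or their optimal resolution.

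**Inference for ranks and signs.** The conversion (2) is taken from Mogstad et al. (2024). Saving one degree of freedom when only signs of contrasts matter goes back to Scheffé (1970). Calibration on a zero set is used for excursion sets by Sommerfeld et al. (2018), and our threshold $\kappa$ resembles moment selection (Andrews and Soares, 2010). We add uniform validity for a growing family of high-dimensional tie sets, together with a matching lower bound. The lower bound uses an inequality of Hargé (2004) in place of local asymptotic normality.

**Inference in growing dimension.** Cancelling bias with complex noise is an old idea (Stefanski, 1989), and we claim no novelty for debiasing a single contrast. Lin et al. (2024) and Chang and Kuchibhotla (2026) give recent results on that problem. Deleting the diagonal of a quadratic statistic follows Bai and Saranadasa (1996) and Chen and Qin (2010). Our Lemmas 2(a) and 3(a) adapt arguments of Chernozhukov et al. (2013, 2015) from maxima of coordinates to maxima of norms.

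## 6. Conclusion and Discussion

The cost of certifying a leaderboard at every prompt is determined by the estimation error on its tie sets. Calibrating there gives exact coverage and the optimal resolution $2c^*$.

Several limitations remain. The exponent $40$ and the choices of $m$ and $\kappa$ serve the proofs and are far too large for current datasets. We report no experiments. Validity passes to any subset of prompts, but exactness and optimality refer to all of $\mathbb R^d$. In growing dimension we prove those two properties for pairwise orderings, and leave them open for rank sets.

## Appendix A. Proofs

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_q$ for the $L^q$ norm, and $g$ for a standard Gaussian vector. A *prompt direction* is a nonzero multiple of some $\bar x$. Prompt directions are dense in $\mathbb R^p$.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $o(L^{-A})$ for every $A$, uniformly under the stated hypotheses. Polynomially many such events can be intersected. Since $D=\sum_l\mathbb E z_l^\top G^{-1}z_l\le L\Lambda$, there are at most $L^2$ pairs.

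Assumption 2 and $y_l\in\{0,1\}$ give $G/C\preceq H,J\preceq G$. The procedure is invariant under linear changes of coordinates on $\Theta$. Fix $c_0=c_0(\alpha)>0$ such that the $(1-\alpha)$ quantile of $\chi_{p-1}$ is at least $2c_0\sqrt p$ for every $p\ge2$.

We use the following published inequalities.

- **(F1)** (Tropp, 2012.) Let $X_l$ be independent centered complex $D\times D$ matrices with $\|X_l\|\le R$. If $\|\sum\mathbb EX_lX_l^*\|$ and $\|\sum\mathbb EX_l^*X_l\|$ are at most $v$, then $\mathbb P(\|\sum X_l\|\ge t)\le2D\exp\{-t^2/(2v+2Rt/3)\}$.
- **(F2)** (Boucheron et al., 2005, Theorem 2.) Let $f$ be a real function of independent variables. Let $f^{(l)}$ be its value after resampling variable $l$, and let $\mathbb E'$ average over the resampling. For $q\ge2$,
$$\|(f-\mathbb Ef)_+\|_q\le C\sqrt q\,\Big\|\Big(\sum_l\mathbb E'(f-f^{(l)})_+^2\Big)^{1/2}\Big\|_q.$$
Hence the same holds with absolute values in place of both positive parts, also for complex $f$.
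- **(F3)** (Borell, 1975.) If $A^s$ is the $s$-neighborhood of a Borel set $A$, then $\Phi^{-1}(\mathbb P(g\in A^s))\ge\Phi^{-1}(\mathbb P(g\in A))+s$.
- **(F4)** (Rudelson and Vershynin, 2013.) If $A$ is symmetric with trace zero and $t\ge1$, then $\mathbb P(|g^\top Ag|>t\|A\|_F)\le2e^{-t/C}$.
- **(F5)** (Brascamp and Lieb, 1976.) Under a density proportional to $e^{-\Upsilon}$ with $\nabla^2\Upsilon\succeq I/2$, every Lipschitz $f$ has $\operatorname{Var}f\le2\,\mathbb E|\nabla f|^2$.
- **(F6)** (Hargé, 2004, Theorem 1.1.) Let $\gamma$ be a centered Gaussian measure, $A$ a convex set with $\int_Ax\,d\gamma=0$, and $f$ convex and integrable. Then $\int_Af\,d\gamma\le\gamma(A)\int f\,d\gamma$.

### A.1 Proof of Theorems 1 and 2

#### A.1.1 Main Proof

Put $\Delta_a=U_a(\tilde\beta-\beta^*)$ and
$$Q(n)=\max_{a\in\mathcal S}\big\{\|\Delta_a\|_{\hat V_a,n_a}^2-\hat p_a+p\big\}.$$
Lemmas 1 and 2(a), stated below, show that for deterministic $n$ and $|s|\le C/k$,
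$$\mathbb P\big(Q(n)\le\{c(\Sigma,n)+s\}^2\big)=1-\alpha+O(k^{-1/2}).\tag{7}$$

We work on the event (10) of Lemma 1. By Lemma 2(b), every critical value lies between $2c_0\sqrt p$ and $C\sqrt{kp}$. So the positive parts in $\hat t_a$ and $\hat t_a^{\,0}$ are inactive, and each threshold is $1+O(1/k)$ times its critical value.

*Proof of Theorem 1.* By density of the prompt directions, the band covers if and only if $Q(0)\le c(\hat\Sigma,0)^2$. Lemma 2(c,d) gives $|c(\hat\Sigma,0)-c(\Sigma,0)|\le C/k$. The coverage follows from (7), and the width from (10). ∎

*Proof of Theorem 2.* Let $n_a^\circ=U_a\beta^*\,\mathbf 1\{\mathrm{sep}_a\ge\kappa/2\}$, which is deterministic. Write
$$\mu_a=\hat V_a^{-1/2}U_a\beta^*,\qquad \omega_a=\hat V_a^{-1/2}\Delta_a.$$
By (10), $|\mu_a|=(1+o(1))\,\mathrm{sep}_a$ and $|\omega_a|\le C\kappa/k^3$.

*Step 1: the critical value.* We have $\hat n_a=0$ if $\mathrm{sep}_a<\kappa/2$, and $\hat n_a=U_a\tilde\beta$ if $\mathrm{sep}_a\ge2\kappa$. Let $n'_a=U_a\tilde\beta\,\mathbf 1\{\mathrm{sep}_a\ge\kappa/2\}$. Replacing a vector $n_a$ by zero increases the seminorm. Hence $\hat c\ge c(\hat\Sigma,n')$, with equality in case (b).

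When $n_a^\circ\ne0$, the angle between $\mu_a$ and $\mu_a+\omega_a$ is $O(k^{-3})$. Lemma 2(c,d) therefore gives
$$\hat c\ge c(\Sigma,n^\circ)-C/k,\qquad\text{and}\qquad|\hat c-c^*|\le C/k\ \text{ in case (b)}.\tag{8}$$
In case (b), $c(\Sigma,n^\circ)=c^*$.

*Step 2: false claims.* Pair $a$ has a false claim exactly when some $u$, with $\hat V_a^{-1/2}u$ a prompt direction, satisfies
$$u^\top\mu_a\le0,\qquad u^\top(\mu_a+\omega_a)>\hat t_a|u|.$$
If $n_a^\circ=0$, this implies $|\omega_a|>\hat t_a$. If $n_a^\circ\ne0$, then $\mu_a+\omega_a$ has a positive component along $\mu_a$. So $u^\top(\mu_a+\omega_a)\le u^\top\omega_a^\perp$, where $\omega_a^\perp$ is the part of $\omega_a$ orthogonal to $\mu_a$. In both cases a false claim implies
$$\|\Delta_a\|_{\hat V_a,n_a^\circ}>\hat t_a.\tag{9}$$
Thus all claims are true when $Q(n^\circ)\le\hat c^{\,2}$. Part (a) follows from (7) and (8).

In case (b), (9) also implies a false claim. If $\mu_a=0$, every $u$ near $\omega_a$ satisfies both inequalities. If $\mu_a\neq0$, so does every $u$ near $\omega_a^\perp-s\mu_a$, for small $s>0$. By density, one such $u$ comes from a prompt direction. So all claims are true if and only if $Q(n^\circ)\le\hat c^{\,2}$. This gives the first assertion of (b).

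*Step 3: resolution.* In case (b), suppose all claims are true. Pairs with $\mathrm{sep}_a=0$ require no claim. For the others, $|\omega_a^\perp|\le\hat t_a$.

Let a unit vector $u$ correspond to a true ordering that is not claimed, so that $u^\top\mu_a>0$ and $u^\top(\mu_a+\omega_a)\le\hat t_a$. First, $u^\top\mu_a\le\hat t_a+|\omega_a|\le Ck\sqrt p$. Splitting $\omega_a$ along $\mu_a$ then gives
$$u^\top\mu_a\le\hat t_a+|\omega_a^\perp|+|\omega_a|\frac{u^\top\mu_a}{|\mu_a|}\le2\hat t_a+\frac{C\sqrt p}{k^2}\le(2+C/k)c^*.$$
Since $\widehat{\mathrm{se}}_a/\mathrm{se}_a=1+O(k^{-6})$, the claims have the stated resolution. ∎

#### A.1.2 Auxiliary Lemmas

**Lemma 1.** *Under Assumptions 1–3, w.o.p. and for all $a$,*
$$\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|\le Ck^{-6},\qquad|\hat p_a-p|\le Cp/k,\qquad|\hat V_a^{-1/2}\Delta_a|\le Ck\sqrt p.\tag{10}$$
*For deterministic $n$ and $t\ge c_0\sqrt p$,*
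$$|\mathbb P(Q(n)\le t^2)-\mathbb P(T(\Sigma,n)\le t)|\le Ck^{-1/2}.$$

*Proof.* Choose coordinates with $G=(m+1)I$, so that $|z_l|\le k^{-15}$. Let $G_r,H_r,J_r$ be the sums defining $G,H,J$, restricted to $I_r$. By (F1), w.o.p. they are within $k^{-14}$ of $G/(m+1)$, $H/(m+1)$ and $J/(m+1)$. Condition on such a partition. The batches are then independent.

Put
$$\zeta_r=H_r^{-1}\sum_{l\in I_r}z_le_l,\qquad \bar\Sigma=\frac1m\sum_{r=1}^m\operatorname{Cov}\zeta_r .$$
By Lemma 4 and (F1), $\hat H$ and $\hat J$ are w.o.p. within $Ck^{-12}$ of $H_0$ and $J_0$. So $m\hat\Sigma$, $\bar\Sigma$ and $(m+1)\Sigma$ are within $Ck^{-12}$ of one another, with eigenvalues in $[1/C,C]$. This gives the first bound in (10).

Fix $a$ and let $K=(U_a\bar\Sigma U_a^\top)^{-1/2}U_a$, so that $\|K\|\le C$. Define
$$X_r=K(b_r-\beta^*),\qquad Y_r=K\zeta_r,\qquad W=\frac1{\sqrt m}\sum_{r=1}^mY_r,\qquad N=(mK\hat\Sigma K^\top)^{-1}.$$
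Then $\operatorname{Cov}W=I_p$. The matrix $N$ depends only on batch $0$, and $\|N-I\|\le Ck^{-12}$ w.o.p.

For any $v$ independent of batch $r$, (F1) and Lemma 4 give, w.o.p.,
$$|v^\top Y_r|\le k|v|,\qquad |v^\top(X_r-Y_r)|\le Ck^{-9}|v|.\tag{11}$$
Likewise $|v^\top W|\le k|v|$ for deterministic $v$. Write $\bar X=m^{-1}\sum_{r=1}^mX_r$. Applying these bounds to coordinates shows that $|X_r|$, $|Y_r|$, $|W|$ and $\sqrt m|\bar X|$ are at most $Ck\sqrt p$. Since $|\hat V_a^{-1/2}\Delta_a|^2=m\bar X^\top N\bar X$, the third bound in (10) follows.

By Lemma 3(b), and by (F2) applied to the sum over batches,
$$\Big\|\sum_r(|Y_r|^2-\mathbb E|Y_r|^2)\Big\|_k+\big\||W|^2-p\big\|_k\le Ck^{3/2}\sqrt{mp}=Cmk^{-3/2}\sqrt p.$$
We have $\sum_r\mathbb E|Y_r|^2=mp$. Markov's inequality therefore gives, w.o.p.,
$$\Big|\sum_r|Y_r|^2-mp\Big|+\big||W|^2-p\big|\le m\sqrt p/k.\tag{12}$$
Now $(m-1)\hat p_a=\sum_rX_r^\top NX_r-m\bar X^\top N\bar X$, and $X_r^\top NX_r=|Y_r|^2+O(k^{-7}p)$. With (12), this gives the second bound in (10).

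The correction $\hat p_a$ removes the diagonal terms exactly:
$$|\hat V_a^{-1/2}\Delta_a|^2-\hat p_a=\frac1{m-1}\sum_{r\ne s}X_r^\top NX_s.$$
For $r\ne s$,
$$X_r^\top NX_s-Y_r^\top Y_s=X_r^\top(N-I)X_s+(X_r-Y_r)^\top X_s+Y_r^\top(X_s-Y_s).$$
Each term pairs a vector from one batch with a vector independent of that batch. By (11), the total is $O(k^{-7}\sqrt p)$ w.o.p. Also $\sum_{r\ne s}Y_r^\top Y_s=m|W|^2-\sum_r|Y_r|^2$. Using (12) and $m=k^6$, we obtain
$$|\hat V_a^{-1/2}\Delta_a|^2-\hat p_a+p=|W|^2+O(\sqrt p/k).$$

If $n_a\ne0$, let $\nu$ be the unit vector along $(U_a\bar\Sigma U_a^\top)^{-1/2}n_a$. The term subtracted in (5) is $m(v^\top\bar X)^2$, where $v=N\nu/(\nu^\top N\nu)^{1/2}$. This $v$ depends only on batch $0$, and $|v-\nu|\le Ck^{-12}$. By (11), the term equals $(\nu^\top W)^2+O(1/k)$ w.o.p.

Consequently, w.o.p.,
$$Q(n)=\max_a|P_a\xi|^2+O(\sqrt p/k),\qquad \xi=(m\bar\Sigma)^{-1/2}\sum_{r=1}^m\zeta_r,\tag{13}$$
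where the $P_a$ are the projections of Lemma 2(d) for $(\bar\Sigma,n)$. Lemma 3(a) replaces $\xi$ by $g$, and Lemma 2(a) absorbs the remainder. The law of $T(\Omega,n)$ is invariant under scaling of $\Omega$, so Lemma 2(c,d) replaces $\bar\Sigma$ by $\Sigma$. Finally, average over the partition. ∎

**Lemma 2.** *Let $T=\max_{a\le N}|P_ag|$, where $N\le L^2$ and the $P_a$ are orthogonal projections of rank $p-1$ or $p$. Let $F$ be its distribution function and $c$ its $(1-\alpha)$ quantile.*

*(a) $F$ has a density bounded by $C\sqrt k$.*

*(b) For $s\ge0$, $\Phi^{-1}(F(t+s))\ge\Phi^{-1}(F(t))+s$. Also $2c_0\sqrt p\le c\le\sqrt p+\sqrt{2\log(N/\alpha)}$.*

*(c) Let $P_a'$ be orthogonal projections of the same ranks with $\|P_a-P_a'\|\le Ck^{-3}$, and define $T',F',c'$ from them. Then $|c-c'|\le C/k$, and $|F(t)-F'(t)|\le Ck^{-1/2}$ for $t\ge c_0\sqrt p$.*

*(d) $T(\Omega,n)$ has this form, with $P_a$ the projection onto $\Omega^{1/2}U_a^\top(n_a^\perp)$. The conclusions of (c) hold if $\Omega$ changes by $O(k^{-3})$ in relative operator norm, or if each nonzero $(U_a\Omega U_a^\top)^{-1/2}n_a$ turns by an angle $O(k^{-3})$.*

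*Proof.* Gaussian concentration and a union bound give $\mathbb P(T>\sqrt p+s)\le Ne^{-s^2/2}$. Since $T$ is $1$-Lipschitz in $g$, part (b) follows from this, (F3) and the choice of $c_0$.

(a) Write $g=r\vartheta+(I-P_a)g$ with $r=|P_ag|$. The radius $r$ is independent of $(\vartheta,(I-P_a)g)$. With the latter fixed, $r-|P_bg|$ is nondecreasing in $r$ for every $b$. Hence
$$\psi_a(t)=\mathbb P\big(a\text{ is the first maximizing index}\ \big|\ |P_ag|=t\big)$$
is nondecreasing.

Let $f_a$ and $\bar F_a$ be the density and tail of $|P_ag|$. Then $T$ has density $\sum_af_a\psi_a$, and $\mathbb P(T>t)\ge\sum_a\psi_a(t)\bar F_a(t)$. The density at $t$ is therefore at most
$$\mathbb P(T>t)\max_a\frac{f_a(t)}{\bar F_a(t)}.$$
For the $\chi_q$ density $f$, $t\ge\sqrt q$ and $s\ge0$,
$$\frac{f(t+s)}{f(t)}=(1+s/t)^{q-1}e^{-ts-s^2/2}\ge\exp\big[-\{2(t-\sqrt q)+1\}s-s^2\big].$$
Integrating in $s$ bounds the hazard rate by $C(1+t-\sqrt q)$. The density is log-concave, so the hazard rate is nondecreasing, and it is at most $C$ below $\sqrt q$. The tail bound on $T$ now gives (a).

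(c) The matrix $P_a-P_a'$ has trace zero and Frobenius norm at most $Ck^{-3}\sqrt p$. By (F4) with $t=k^2$, $|T^2-T'^2|\le C\sqrt p/k$ w.o.p. Thus $F'(t+C/k)\ge F(t)-1/L$ for $t\ge c_0\sqrt p$, and symmetrically. Part (a) gives the bound on the distribution functions, and part (b) the bound on the quantiles.

(d) The representation follows from the definition of the seminorm, with $Z=\Omega^{1/2}g$. For a change of $\Omega$, choose coordinates with $\Omega=I$. Each subspace is then moved by a map $I+O(k^{-3})$. For a change of $n_a$, let $W_a=U_a\Omega U_a^\top$. Then $P_a=O_a(I-\nu\nu^\top)O_a^\top$, where $O_a=\Omega^{1/2}U_a^\top W_a^{-1/2}$ is an isometry and $\nu$ is the unit vector along $W_a^{-1/2}n_a$. In both cases $P_a$ changes by $O(k^{-3})$. ∎

**Lemma 3.** *Let $\xi=\sum_l\xi_l$ be a sum of at most $L$ independent centered vectors, in dimension at most $L$, with $|\xi_l|\le h:=k^{-7}$.*

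*(a) If $\operatorname{Cov}\xi=I$, then with $P_a$ and $F$ as in Lemma 2, $|\mathbb P(\max_a|P_a\xi|\le t)-F(t)|\le Ck^{-1/2}$ for $t\ge c_0\sqrt p/2$.*

*(b) If $\xi\in\mathbb R^p$ and $\operatorname{Cov}\xi\preceq CI$, then $\big\||\xi|^2-\mathbb E|\xi|^2\big\|_k\le Ck\sqrt p$.*

*Proof.* Define
$$\phi_a(y)=(p+|P_ay|^2)^{1/2},\qquad A_a(y,v)=|\nabla\phi_a(y)^\top v|+|P_av|/\sqrt p.$$
For every $y$ and $a$,
$$\sum_lA_a(y,\xi_l)^2\le4\Big\|\sum_l\xi_l\xi_l^\top\Big\|.\tag{14}$$
By (F1), the right side has $L^k$ norm at most $C$.

Differentiation gives $|\nabla\phi_a|\le1$ and
$$|\nabla^2\phi_a[v,v']|\le\frac{|P_av||P_av'|}{\sqrt p},\qquad|\nabla^3\phi_a[v,v',v'']|\le\frac{3|P_av||P_av'||P_av''|}p.$$
For $|v|,|v'|\le h$, put $A_a=A_a(y,v)+A_a(y,v')\le4h$. The first, second and third derivatives of $\phi_a$ in directions from $\{v,v'\}$ are then bounded by $A_a$, $hA_a$ and $3hA_a^2$.

(a) Let $\lambda=k^2$. The function $\lambda^{-1}\log\sum_ae^{\lambda\phi_a}$ is within $2/k$ of $\max_a\phi_a$. Let $f$ be its composition with a smooth step of width $1/k$, and let $\pi_a(y)\propto e^{\lambda\phi_a(y)}$ sum to one. The chain rule and Jensen's inequality give
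$$|\nabla^3f(y')[v,v',v']|\le C\lambda^3h\sum_a\pi_a(y)\{A_a(y,v)^2+A_a(y,v')^2\}\tag{15}$$
for $y'=y$. It remains true for $|y'-y|\le h$. Indeed, such a move changes $\pi_a$ by a factor at most $e^{2\lambda h}$, and $A_a$ by a factor at most $1+h$.

Let $W_s=\sqrt s\,\xi+\sqrt{1-s}\,g$, and let $\xi_l'$ be independent copies of the $\xi_l$. Gaussian integration by parts gives
$$2\frac d{ds}\mathbb Ef(W_s)=\sum_l\mathbb E\big\{s^{-1/2}\nabla f(W_s)[\xi_l]-\nabla^2f(W_s)[\xi_l',\xi_l']\big\}.$$
Expand both terms about $W_s-\sqrt s\,\xi_l$, which is independent of $\xi_l$ and $\xi_l'$. The first-order term has mean zero, and the second-order terms cancel in expectation. By (15) with $y=W_s$, and then (14), the remainders sum to at most $C\lambda^3h=C/k$.

So $|\mathbb Ef(\xi)-\mathbb Ef(g)|\le C/k$. For $t\ge c_0\sqrt p/2$, a shift of $O(1/k)$ in $(p+t^2)^{1/2}$ is a shift of $O(1/k)$ in $t$. Lemma 2(a) completes the proof.

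(b) Take $P_a=I$ and write $\phi=\phi_a(\xi)$. Resampling $\xi_l$ changes $\phi$ by at most $C\{A_a(\xi,\xi_l)+A_a(\xi,\xi_l')\}$. By (14) and (F2), $\|\phi-\mathbb E\phi\|_{2k}\le C\sqrt k$. Since $\mathbb E\phi\le C\sqrt p$, we get $\|\phi^2-\mathbb E\phi^2\|_k\le C(k+\sqrt{kp})$. ∎

**Lemma 4.** *Let $h=k^{-15}$. Consider a batch of $L'\le L$ comparisons satisfying Assumptions 1 and 2, with $|z_l|\le h$ and $I/2\preceq\sum_l\mathbb Ez_lz_l^\top\preceq2I$. Let $b$ be its estimate, and let $H$ denote $\sum_l\mathbb E\sigma'(\eta_l)z_lz_l^\top$ over the batch. For each real unit vector $u$, w.o.p.,*
$$\max_l|z_l^\top(b-\beta^*)|\le k^{-12},\qquad\Big|u^\top\Big(b-\beta^*-H^{-1}\sum_lz_le_l\Big)\Big|\le2k^{-9}.$$

*Proof.* We treat one draw of the weights, switching on the residuals one at a time.

*Step 0: finite support.* Generate each observation by drawing $L^{20}$ independent copies and selecting one uniformly. This preserves its law. By Hoeffding's inequality applied entrywise, w.o.p. the moments conditional on the copies satisfy
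$$|\mathbb Ez_le_l|\le L^{-9},\qquad\Big\|\sum_l\mathbb E\sigma'(\eta_l)z_lz_l^\top-H\Big\|\le L^{-7},\qquad I/3\preceq\sum_l\mathbb Ez_lz_l^\top\preceq3I.$$
Condition on such copies. Let $\mathcal Z$ be the set of their at most $L^{21}$ design vectors. For complex $\delta$, define
$$\|\delta\|_{\mathcal Z}=\max_{z\in\mathcal Z}|z^\top\delta|,\qquad\varepsilon=hk^3,\qquad\mathcal K=\{\delta:\|\delta\|_{\mathcal Z}\le2\varepsilon\}.$$
Then $\|\delta\|_{\mathcal Z}\le h|\delta|$, and $|\delta|^2\le3L\|\delta\|_{\mathcal Z}^2\le L$ on $\mathcal K$.

For $0\le t\le L'$, put
$$S_t=\sum_{l\le t}w_lz_le_l,\qquad\Psi_t(\delta)=S_t-\sum_{l\le L'}w_lz_l\{\sigma(\eta_l+z_l^\top\delta)-\sigma(\eta_l)\}.$$
Thus $\Psi_0(0)=0$, and $\Psi_{L'}(\beta-\beta^*)=0$ is equation (4). The function $\Psi_t$ is determined by the *configuration* of triples $(z_l,e_l\mathbf 1\{l\le t\},w_l)$. Let $\delta_t$ be its root in $\mathcal K$ if there is exactly one, and $0$ otherwise. Let
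$$f_t=\min\big(\varepsilon,\ \inf\{\|\delta\|_{\mathcal Z}:\delta\in\mathcal K,\ \Psi_t(\delta)=0\}\big).$$

*Step 1: changing one triple.* Call a configuration *regular* if all $|w_l|\le2k$ and
$$\Big\|\sum_lz_lz_l^\top\Big\|\le4,\qquad\Big\|\sum_lw_l\sigma'(\eta_l)z_lz_l^\top-H\Big\|\le hk^4.$$
This does not depend on $t$. By (F1), it fails with probability at most $e^{-k^5}$.

Take a regular configuration. Form a second one by changing one triple to any $(z,e,w)$ with $z\in\mathcal Z$, $|e|\le1$ and $|w|<k^2$. The derivatives $\sigma'$ and $\sigma''$ are bounded on $\{|\operatorname{Im}\zeta|\le1\}$. So the Jacobians of both configurations satisfy
$$\|\nabla\Psi(\delta)+H\|\le hk^4+Ck\varepsilon+Ck^2h^2\le Chk^4\qquad(\delta\in\mathcal K).\tag{16}$$
Hence $\delta\mapsto\delta+H^{-1}\Psi(\delta)$ is $\frac12$-Lipschitz on the convex set $\mathcal K$, and each configuration has at most one root there.

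The two functions $\Psi$ differ by at most $Ck^2h$ on $\mathcal K$. Suppose either has a root $\delta$ with $\|\delta\|_{\mathcal Z}\le3\varepsilon/2$. The contraction principle, on a ball about $\delta$, gives a root $\delta'$ of the other with
$$|\delta'-\delta|\le Ck^2h,\qquad\|\delta'-\delta\|_{\mathcal Z}\le\varepsilon/10.\tag{17}$$
When $\delta$ is the root of the regular configuration, $\delta'$ is holomorphic in $w$, as a uniform limit of holomorphic iterates.

*Step 2: total influence of resampling.* Fix $t$ and a regular configuration with a root $\delta$, where $\|\delta\|_{\mathcal Z}\le3\varepsilon/2$. Let $d_l$ and $s_l$ be the changes in the root and in $S_t$ when observation $l$ and its weight are resampled. We claim that for real unit $u$,
$$\sum_l\mathbb E'|u^\top d_l|^2\le Ck^2,\qquad\sum_l\mathbb E'|u^\top(d_l-H^{-1}s_l)|^2\le Ch^2k^{10}.\tag{18}$$

The Jacobian is complex symmetric. Let $v=-\nabla\Psi_t(\delta)^{-1}u$, so that $|v-H^{-1}u|\le Chk^4$ by (16). Write $z_l'$ for the resampled design vector. Taylor expansion of the resampled equation gives
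$$u^\top d_l=v^\top s_l+O(k\varepsilon)\big(|v^\top z_l|+|v^\top z_l'|\big)+O(k)\sum_j|v^\top z_j|\,|z_j^\top d_l|^2.$$
For any vector $y$ not depending on the resampling, $\sum_l\mathbb E'|y^\top s_l|^2\le Ck^2|y|^2$. Similarly, the second term contributes at most $Ck^2\varepsilon^2$ to the sum of squares.

Let $\Xi<\infty$ be the supremum over $u$ of the first sum in (18). By Cauchy–Schwarz and (17), the third term contributes at most
$$Ck^2\sum_l\mathbb E'\Big[\Big(\sum_j|z_j^\top d_l|^2\Big)\Big(\sum_j|v^\top z_j|^2|z_j^\top d_l|^2\Big)\Big]\le Ck^2\cdot k^4h^2\cdot h^2\Xi.$$
So $\Xi\le Ck^2+Ck^6h^4\Xi$, which gives the first bound in (18). Taking $y=v-H^{-1}u$ then gives the second.

*Step 3: concentration of $f_t$.* Suppose the configuration is regular and some resampling decreases $f_t$. By (17), there is a root $\delta$ with $\|\delta\|_{\mathcal Z}\le1.1\varepsilon$. If $z$ attains $\|\delta\|_{\mathcal Z}$, then $(f_t-f_t^{(l)})_+\le|z^\top d_l|$ for all $l$.

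Thus $\sum_l\mathbb E'(f_t-f_t^{(l)})_+^2$ is at most $Ck^2h^2$ on regular configurations, and at most $L$ always. By (F2) with $q=k^3$, $\|(f_t-\mathbb Ef_t)_+\|_q\le Chk^{5/2}$. Therefore
$$\mathbb P(f_t>\mathbb Ef_t+\varepsilon/10)\le(Ck^{-1/2})^{k^3}\le e^{-2k^3}.\tag{19}$$

*Step 4: induction.* Let $\mathcal G_t$ be the event that the configuration is regular and $f_t\le\varepsilon/2$. We show that $\mathbb P(\mathcal G_t^c)\le e^{-k^3}$ for all $t$. This holds for $t=0$. Assume it for all indices up to $t$.

Fix $1\le s\le t$ and condition on all triples except the $s$th. With probability at least $1-e^{-k^3}$, they can be completed to a configuration in $\mathcal G_s$. Step 1 then gives a root $\delta(w;z,e)$ for every value of triple $s$. It is holomorphic in $|w|<k^2$ and bounded by $\sqrt L$. Moreover,
$$\delta_s=\delta(w_s;z_s,e_s),\qquad\delta_{s-1}=\delta(w_s;z_s,0).$$
At $w=0$, neither the root nor the Jacobian $-A$ at the root depends on $(z,e)$, and $\|A^{-1}\|\le C$. By implicit differentiation, $\delta(w;z,e)-\delta(w;z,0)$ vanishes at $w=0$ and has derivative $A^{-1}ze$ there. Cauchy's estimates and (3) give
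$$\mathbb E_w[\delta(w;z,e)-\delta(w;z,0)]=A^{-1}ze+O\big(\sqrt L\,(2/k)^k\big).$$
Averaging over $(z_s,e_s)$ and the other triples yields $|\mathbb E\delta_s-\mathbb E\delta_{s-1}|\le CL^{-9}$. Since $\delta_0=0$, it follows that $|\mathbb E\delta_t|\le CL^{-8}$. Also $|\mathbb ES_t|\le L^{-8}$.

Apply (F2) with $q=k$. Use (18) on $\mathcal G_t$, and the bound $CL^2$ on the sums of squared changes elsewhere. Since $\mathbb P(\mathcal G_t^c)^{1/k}\le e^{-k^2}$,
$$\|u^\top\delta_t\|_k\le Ck^{3/2},\qquad\|u^\top(\delta_t-H^{-1}S_t)\|_k\le Chk^{11/2}.\tag{20}$$
As $|\mathcal Z|^{1/k}\le e^{21}$, the first bound gives
$$\mathbb Ef_t\le\mathbb E\|\delta_t\|_{\mathcal Z}+\varepsilon e^{-k^3}\le Chk^{3/2}\le\varepsilon/10.$$
By (19), $f_t\le\varepsilon/5$ except with probability $e^{-2k^3}$. Passing from $t$ to $t+1$ changes one triple. So (17) gives $\mathbb P(\mathcal G_{t+1}^c)\le e^{-2k^3}+e^{-k^5}\le e^{-k^3}$, which closes the induction.

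At $t=L'$, (20) and Markov's inequality show that w.o.p. equation (4) has a root $\beta^*+\delta_{L'}\in\mathcal D$ with
$$\|\delta_{L'}\|_{\mathcal Z}\le k^{-12},\qquad|u^\top(\delta_{L'}-H^{-1}S_{L'})|\le hk^6=k^{-9}.$$

*Step 5: uniqueness and averaging.* For $\beta\in\mathcal D$, we have $\sigma'(\operatorname{Re}z_l^\top\beta)\ge1/(4k)$. Hence
$$\operatorname{Re}\{w_l\sigma'(z_l^\top\beta)\}\ge\frac{\operatorname{Re}w_l}{4k}-Ck^{-2}.$$
By (F1), $\sum_l(\operatorname{Re}w_l)z_lz_l^\top\succeq I/4$ w.o.p. The negative Jacobian of (4) then has Hermitian part at least $I/(20k)$ throughout the convex set $\mathcal D$. So the root in $\mathcal D$ is unique.

These conclusions hold w.o.p. for all $L$ draws of the weights. Averaging real parts replaces $w_l$ in the linear term by a mean $\bar w_l$. By Hoeffding's inequality, $\max_l|\bar w_l-1|\le k^2/\sqrt L$ w.o.p. Given the weights, (F1) bounds $|u^\top H^{-1}\sum_l(\bar w_l-1)z_le_l|$ by $Ck^3/\sqrt L\le k^{-9}$ w.o.p. ∎

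*Proof of Remark 1.* The estimator enters the other proofs only through Lemma 1. Take coordinates with $G=I$, so that $|z_l|\le Ck^{-20}/D$, and let $S=\sum_lz_le_l$. By (F1), w.o.p. $|S|\le k\sqrt D$. On the ball $|\beta-\beta^*|\le Ck\sqrt D$, the empirical versions of $H$ and $J$ are w.o.p. within $Ck^{-19}D^{-1/2}$ of $H$ and $J$.

The contraction principle gives $|\tilde\beta-\beta^*-H^{-1}S|\le Ck^{-18}$, and $\|\hat\Sigma-\Sigma\|\le Ck^{-19}D^{-1/2}$. Also $|V_a^{-1/2}U_aH^{-1}S|\le k\sqrt p$ w.o.p. Since $p\le D$, (10) and (13) follow, with $\xi=\Sigma^{-1/2}H^{-1}S$ and the projections for $(\Sigma,n)$. ∎

### A.2 Proof of Theorem 3

#### A.2.1 Main Proof

Choose coordinates with $H=\Sigma=I$. Then $|z|\le k^{-15}$ for $z\in\mathcal Z$, and $|\mathcal Z|\le L^3$. Write $\|\delta\|_{\mathcal Z}=\max_{z\in\mathcal Z}|z^\top\delta|$. The set $\mathcal N$ is compact and convex.

Since $\log\sigma'$ is $1$-Lipschitz, the covariance at any $\beta\in\mathcal N$ is $I+O(k^{-3})$. The angle between $V_a^{-1/2}U_a\beta$ and $V_a^{-1/2}U_a\beta^*$ is also $O(k^{-3})$. So each $\beta\in\mathcal N$ satisfies the hypotheses of Theorem 2(b), with $B+1$ in place of $B$. By Lemma 2(c,d), its critical value is $c^*+O(1/k)$. This proves the assertion about our procedure.

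For the lower bound, put $\rho=(2-\epsilon)c^*$ and
$$\|\delta\|_*=\max_{a\in\mathcal S}\|U_a\delta\|_{V_a,U_a\beta^*},$$
so that $\|g\|_*$ has the law of $T^*$.

*Step 1: one output is correct only on a small set.* Suppose the same claims are correct with resolution $\rho$ for $\beta,\beta'\in\mathcal N$. Fix $a$, and write $\mu=V_a^{-1/2}U_a\beta$ and $\mu'=V_a^{-1/2}U_a\beta'\neq0$.

No unit vector $u\perp\mu'$ can have $u^\top\mu>(1+Ck^{-3})\rho$. Otherwise a nearby $u$, coming from a prompt direction, would satisfy this inequality and also $u^\top\mu'<0$. The corresponding claim would be required under $\beta$ and false under $\beta'$.

So the part of $\mu-\mu'$ orthogonal to $\mu'$ has length at most $(1+Ck^{-3})\rho$. Using the angle bound and $|\mu-\mu'|\le2k\sqrt p$,
$$\|\beta-\beta'\|_*\le(1+Ck^{-3})\rho+C\sqrt p/k^2\le(2-3\epsilon/4)c^*.\tag{21}$$
Let $\Gamma\subseteq\mathcal N$ be the closed convex hull of the parameters in $\mathcal N$ for which the output is correct. Its diameter in $\|\cdot\|_*$ obeys the same bound.

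*Step 2: localizing the posterior.* Give $\beta$ the prior $N(\beta^*,\sqrt k\,I)$. Gaussian tail bounds show that $\beta\in\mathcal N$ w.o.p. The posterior $\pi$ has density proportional to $e^{-\Upsilon}$, where
$$\Upsilon(\beta)=\sum_l\{\log(1+e^{z_l^\top\beta})-y_lz_l^\top\beta\}+\frac{|\beta-\beta^*|^2}{2\sqrt k}.$$
In term $l$, keep $\log(1+e^t)$ on $|t-\eta_l|\le2k^{-3}$. Extend it as a $C^2$ function that is quadratic on each remaining half-line. This defines $\tilde\Upsilon$ and a probability measure $\tilde\pi\propto e^{-\tilde\Upsilon}$.

The second derivative of the new term $l$ is $(1+O(k^{-3}))\sigma'(\eta_l)$ everywhere. By (F1), w.o.p.,
$$I/2\preceq\nabla^2\tilde\Upsilon\preceq\tau^2I\quad\text{on all of }\Theta,\qquad\tau=1+Ck^{-1/2}.$$

For $j=1,2$, let $E_j=\{\beta:\|\beta-\beta^*\|_{\mathcal Z}\le jk^{-3}\}$. The measures $\pi$ and $\tilde\pi$ are proportional on $E_2$. The mean of $\pi(E_1^c)$ is the prior probability of $E_1^c$. So w.o.p. $\pi(E_1)\ge1/2$, and then $\tilde\pi(E_1)\ge\tilde\pi(E_2)/2$.

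Let $f$ be $2-k^3\|\beta-\beta^*\|_{\mathcal Z}$, truncated to $[0,1]$. It equals $1$ on $E_1$, vanishes off $E_2$, and is $k^{-12}$-Lipschitz. By (F5),
$$\tilde\pi(E_1)\,\tilde\pi(E_2^c)\le\operatorname{Var}_{\tilde\pi}f\le2k^{-24}\,\tilde\pi(E_2).$$
Hence $\tilde\pi(E_2^c)\le4k^{-24}$. Since $\Gamma\subseteq E_2$,
$$\pi(\Gamma)\le\frac{\pi(\Gamma)}{\pi(E_2)}=\frac{\tilde\pi(\Gamma)}{\tilde\pi(E_2)}\le\tilde\pi(\Gamma)+o(1).$$

*Step 3: conclusion.* By Lemma 5 below, (21) and Lemma 2(b),
$$\tilde\pi(\Gamma)\le\mathbb P\big(T^*\le\tau(1-3\epsilon/8)c^*\big)\le\mathbb P\big(T^*\le(1-\epsilon/4)c^*\big)\le\Phi\Big(\Phi^{-1}(1-\alpha)-\frac{\epsilon c^*}4\Big).$$
Average over the data and any randomization. This bounds the probability that $\beta\in\mathcal N$ and the output is correct. Since $\mathcal N$ has prior probability $1-o(1)$, (6) follows. ∎

#### A.2.2 Auxiliary Lemma

**Lemma 5.** *Let $\tilde\pi$ be a probability measure with density proportional to $e^{-\tilde\Upsilon}$, where $\nabla^2\tilde\Upsilon\preceq\tau^2I$. For every compact convex $\Gamma$,*
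$$\tilde\pi(\Gamma)\le\mathbb P\big(g/\tau\in(\Gamma-\Gamma)/2\big).$$

*Proof.* We may assume that $\Gamma$ has positive volume. Let $\gamma$ be the law of $g/\tau$. The function $x\mapsto\gamma(\Gamma-x)$ is smooth, positive and vanishes at infinity, so it has a maximizer $x_0$. Its gradient vanishes there, which says that $A=\Gamma-x_0$ satisfies $\int_Ax\,d\gamma=0$.

The function $f(x)=\exp\{\tau^2|x|^2/2-\tilde\Upsilon(x_0+x)\}$ is convex and $\gamma$-integrable. By (F6),
$$\tilde\pi(\Gamma)=\frac{\int_Af\,d\gamma}{\int f\,d\gamma}\le\gamma(A).$$
Symmetry and log-concavity of $\gamma$ give $\gamma(A)=\{\gamma(A)\gamma(-A)\}^{1/2}\le\gamma((A-A)/2)$. Finally, $A-A=\Gamma-\Gamma$. ∎

### A.3 Proof of Theorem 4

Constants may now depend on the fixed instance. Assumptions 1–3 hold, the matrices $LV_a$ have eigenvalues in $[1/C,C]$, and $\mathrm{sep}_a$ has order $\sqrt L$.

Fix $a=(i,j)$. For each other model $s$, noncollinearity implies that the linear form $v\mapsto v^\top(\beta_s^*-\beta_j^*)$ is not identically zero on the hyperplane $(U_a\beta^*)^\perp$. For any $\gamma>0$, the unit sphere of this hyperplane therefore has a finite symmetric $\gamma$-net $\mathcal V_a$ on which none of these forms vanishes. For $W=V_a$, and w.o.p. for $W=\hat V_a$,
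$$\max_{v\in\mathcal V_a}\frac{v^\top y}{(v^\top Wv)^{1/2}}\ge(1-C\gamma)\|y\|_{W,U_a\beta^*}\qquad\text{for all }y.\tag{22}$$
At prompt directions close enough to $\mathcal V_a$, every model $s\ne i,j$ differs from $j$ by a number of standard errors of order $\sqrt L$. The sign of this difference is the same for all $\beta\in\mathcal N$, because $\mathcal N$ has diameter $O(k/\sqrt L)$.

(a) Theorem 2(a) gives the lower bound on coverage. For the upper bound, fix $\epsilon'>0$, and suppose that (10) holds and $Q(n^\circ)>(c^*+\epsilon')^2$. By (8), for large $L$ some pair $a=(i,j)$ has $\|\Delta_a\|_{\hat V_a,U_a\beta^*}>\hat t_a+\epsilon'/2$.

The threshold $\hat t_a$ is bounded. For small $\gamma$, (22) thus gives $v\in\mathcal V_a$ with $v^\top U_a\tilde\beta>\hat t_a(v^\top\hat V_av)^{1/2}$. Perturb $v$ slightly to a prompt direction with $v^\top U_a\beta^*<0$.

At that prompt, the claim about $i$ and $j$ reverses their true strict order. Every other comparison involving $j$ is claimed correctly, since errors and thresholds are $O(k)$ standard errors. So $\mathcal R_j(x)$ is a singleton different from $\{r_j(x)\}$.

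By Lemma 1, the coverage is at most $\mathbb P(T^*\le c^*+\epsilon')+o(1)$. The density of $T^*$ is at most a sum of $|\mathcal S|$ chi densities, so this is at most $1-\alpha+C\epsilon'+o(1)$. Let $\epsilon'\to0$.

(b) If claims are correct with resolution $\rho$, so are the rank sets (2). The first assertion therefore follows from Theorem 3.

For the lower bound, let $\rho=(2-\epsilon)c^*$. Suppose the same rank sets are correct with resolution $\rho$ for $\beta,\beta'\in\mathcal N$. Assume that some $a=(i,j)$ and $v\in\mathcal V_a$ satisfy
$$v^\top U_a(\beta-\beta')>(\rho+\gamma)(v^\top V_av)^{1/2}.$$
We have $v^\top U_a\beta'=O(k/\sqrt L)$ and $|U_a\beta'|\ge1/C$. So we can move $v$ by $O(k/\sqrt L)$ to a prompt direction $v'$ with $-1/L<v'^\top U_a\beta'<0$. The move changes both sides of the displayed inequality by $O(k^2/L)$.

At the resulting prompt $x$, the gap between $i$ and $j$ exceeds $\rho$ standard errors under $\beta$, and has the opposite strict sign under $\beta'$. All other models are far from $j$, on the same side under both parameters. Under $\beta$, the set $\mathcal R_j^\rho(x)$ is then a singleton, and it excludes the rank of $j$ under $\beta'$. This contradicts correctness for both parameters.

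By (22), $\|\beta-\beta'\|_*\le(\rho+\gamma)/(1-C\gamma)$. For small $\gamma$, this is at most $(2-3\epsilon/4)c^*$, which is the diameter bound in (21). Steps 2 and 3 of the proof of Theorem 3 use nothing else about the procedure, so they give (6). ∎
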